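# Sharp adherence thresholds for testing the assumptions behind sustained separable effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable effects are identified under dismissible component conditions, whose appeal is that a future four-arm trial could refute them. For sustained treatments the conditions refer to perfect adherence, which that trial cannot enforce. We determine when a factorial trial with finite-valued variables can refute them if adherence may be arbitrarily confounded. The relevant quantity is the cumulative probability of adherence when the data first depart from the conditions. Refutation is possible exactly when the matrix of square roots of these probabilities has spectral norm above one. For four arms with equal adherence the threshold is $1/4$, however long the follow-up. Without time-varying covariates it is $1/3$. If the departure accumulates through small differences between arms, and makes up at most a share $f$ of their $\chi^2$ variation in each interval, the threshold tends to $4^{-\sqrt f}$ as the differences shrink. A share of 1% then requires 87% adherence. We also derive all testable implications of the conditions, and construct a violation that only becomes refutable when the treatment components are re-randomized over time.

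*Keywords:* separable effects, sustained treatments, adherence, falsification, inequality constraints.

## 1. Introduction

Many drugs are taken for years, and many patients stop taking them. In the Systolic Blood Pressure Intervention Trial (SPRINT) [1], intensive blood pressure therapy increased the incidence of acute kidney injury (AKI), for which death is a competing event. An investigator may want the risk of AKI under continued use of a modified therapy. This therapy would keep the component $Z_D$ that lowers systemic blood pressure and omit the component $Z_Y$ that acts on the kidneys.

Separable effects formalize such questions [2–5]. González-Pérez, Wanis, Sarvet and Stensrud [6] extended them to sustained treatments and identified them from a two-arm trial. Besides positivity, their theorem uses two assumptions that randomization does not guarantee. Adherence must be unconfounded given the measured history. The *dismissible component conditions* must also hold: under perfect adherence, each variable depends on only one component given the past.

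A central argument for separable effects is that the second assumption is open to experiment, since a four-arm trial can randomize $Z_Y$ and $Z_D$ separately [2, 3]. For a sustained treatment, however, participants in that trial will also stop adhering. Suppose the conditions fail among those who continue. The investigator can then keep the conditions and blame unmeasured causes of non-adherence. We ask when the data can exclude this explanation.

We find the exact adherence required in three settings.

| Departures allowed in a four-arm trial | Threshold, equal adherence |
|---|---|
| Unrestricted (Theorem 1) | $1/4$ |
| No time-varying covariates (Theorem 2) | $1/3$ |
| Gradual, with share at most $f$ (Theorem 3, in the limit) | $4^{-\sqrt f}$ |

**Table 1.** If adherence is below the threshold when the departure begins, nothing observed later refutes the conditions. If it stays above the threshold, some departure in the class refutes them.

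Park and Suk [7] study falsification by comparing four-arm and two-arm designs for point treatments. Piccininni and Stensrud [8] handle adherence by assuming independent mechanisms. We leave the adherence mechanism unrestricted, as in Manski's bounds [9]. For a single variable the resulting constraint has the form of Pearl's instrumental inequality [10], and between two arms with equal adherence it can fail only above $1/2$. Polynomial programming [11] can check a given discrete law, but does not give thresholds for arbitrary lengths of follow-up. To our knowledge, no such thresholds were known for separable effects.

The problem resembles the detection loophole in Bell experiments [12]. From that literature we borrow the device of guessing the other party's setting [13], and the observation that many settings can offset a low detection rate [14]. The model here is different: the two components interact through the recorded history and share no hidden randomness.

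Section 2 introduces notation and Section 3 gives the testable implications. Section 4 contains the thresholds. Section 5 compares the trials that correspond to the two treatment encodings of [6]. Proofs are in Appendix A.

## 2. Observed data structure and notation

Individuals are randomized to arms $z=(a,b)$, where $a$ is one of $m_Y$ levels of $Z_Y$ and $b$ is one of $m_D$ levels of $Z_D$. The four-arm trial has $m_Y=m_D=2$. As in [6], the *record* is
$$D_1,\,Y_1,\,L_{D,1},\,L_{Y,1},\,\ldots,\,L_{D,K},\,L_{Y,K},\,D_{K+1},\,Y_{K+1}.$$
Here $D_k$ indicates the competing event, $Y_k$ indicates the event of interest, and $L_{D,k},L_{Y,k}$ are covariates with finitely many values. The record stops at the first event.

At the start of each interval an individual may *lapse*, by deviating from the assigned treatment or by being lost to follow-up. An individual is *adherent* until the first lapse. Baseline covariates precede any lapse, so we work within one of their strata and omit them.

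A *history* $h$ is an initial segment of a record, and $hx$ is its extension by the value $x$. The variables $Y_k,L_{Y,k}$ are *governed* by $Z_Y$, and $D_k,L_{D,k}$ are governed by $Z_D$. For non-terminal $h$, let $z[h]$ be the level in arm $z$ of the component that governs the next variable.

Let $p_z(h)$ be the probability in arm $z$ of recording $h$ while adherent. It factorizes as
$$p_z(hx)=\pi_z(h)\,q_z(hx),\qquad q_z(hx)=q_z(h)\,q_z(x\mid h),\qquad q_z(\emptyset)=1.$$
The kernels $q_z(x\mid h)$ are the conditional laws among adherers, which appear in the g-formula of [6, Thm. 1]. The *cumulative adherence* $\pi_z(h)$ is the product of the conditional probabilities of not lapsing, up to and including the interval of the next variable. It is the reciprocal of the adherence weight in [6, Thm. 2], and it is non-increasing along a record. Where a conditioning event has probability zero, we fix any version of these quantities.

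We say that $q$ is *dismissible at $h$* if $q_z(\cdot\mid h)$ depends on $z$ only through $z[h]$. An *onset* is a history at which $q$ is not dismissible, although it is dismissible at every proper initial segment.

## 3. Testable implications of the dismissible component conditions

Let $P_z(h)$ be the counterfactual probability of $h$ in arm $z$ had nobody lapsed.

**Assumption 1** (Dismissible component conditions [6, Assumption 4]). There are probability kernels $\kappa_v(\cdot\mid h)$, indexed by the levels $v$ of the governing component, such that
$$P_z(hx)=P_z(h)\,\kappa_{z[h]}(x\mid h).$$

We call such a family $P$ *dismissible*. Collecting the factors of each component gives $P_{ab}(h)=A_a(h)B_b(h)$. This is the rectangle property of communication protocols [15].

**Definition 1** (Compatibility). An observed law is *compatible* if it is generated by a causal model that satisfies randomization, consistency and Assumption 1. Otherwise it *refutes* the conditions.

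We do not assume the exchangeability of adherence [6, Eq. (3b)]. At a compatible law, a level-$\alpha$ test of Assumption 1 rejects with probability at most $\alpha$, whatever the sample size.

**Lemma 1.** *An observed law is compatible if and only if some dismissible $P$ satisfies $P_z(h)\ge p_z(h)$ for all $z$ and $h$.*

We then say that $P$ *dominates* $p$. The model built in the proof is stronger than Assumption 1 requires. Under perfect adherence its exclusion restrictions hold for every individual, and the two groups of variables have no unmeasured common cause. Thus adding these assumptions would not change any threshold in Section 4.

Given weights $\mu(z,h)\ge0$ on the pairs with $p_z(h)>0$, let $n_v(h,x)$ be the total weight of the pairs $(z,h')$ such that $z[h]=v$ and $h'$ begins with $hx$.

**Proposition 1.** *The compatible laws form a closed set. A law is compatible if and only if, for every $\mu$,*
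$$\sum_{z,h}\mu(z,h)\log p_z(h)\;\le\;\sum_{h,v,x}n_v(h,x)\log\frac{n_v(h,x)}{\sum_{x'}n_v(h,x')},\tag{1}$$
*where terms with $n_v(h,x)=0$ are zero.*

See Appendix A.1 for the proofs. Since $\log P_z(h)$ is concave in $\kappa$, checking compatibility is a convex feasibility problem.

The following consequence applies when events are rarer than lapses.

**Corollary 1.** *Suppose $q$ is dismissible at every history that precedes a covariate. Suppose also that, in every arm and interval, the conditional probability of a lapse is at least $d^*+y^*$. Here $d^*$ and $y^*$ are the largest hazards of the two events across arms, given the same past. Then the law is compatible.*

## 4. Adherence thresholds

### 4.1. Unrestricted departures

For a matrix $\theta=(\theta_{ab})$ with entries in $[0,1]$, let $\|\sqrt\theta\|$ be the largest singular value of $(\sqrt{\theta_{ab}})$.

**Theorem 1.**

*(i) If $\|\sqrt{\pi(h)}\|\le1$ at every onset $h$, the observed law is compatible.*

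*(ii) If $\|\sqrt\theta\|>1$ and $K\ge1$, there are kernels $q$ such that every law with these kernels and $\pi_z\ge\theta_z$ throughout follow-up refutes the conditions. In a four-arm trial the example can be taken without $L_Y$.*

See Appendix A.2 for a proof. With equal adherence the threshold is $1/(m_Ym_D)$, which is $1/4$ for four arms. The last sentence of (ii) shows that this is sharp under the partition $L_Y=\emptyset$ used for SPRINT in [6].

An arm that is not run corresponds to a zero entry. Thus a trial that adds a single modified arm to the two original arms has threshold $(3-\sqrt5)/2\approx0.38$.

### 4.2. Trials without time-varying covariates

Now let the record consist only of the event indicators, as in [5], and number them $t=1,\ldots,2K+2$. Write $uv$ for the arm that combines a level $u$ of one component with a level $v$ of the other. Let $e_{uv}(t)$ be the value of $p_{uv}$ at the history that ends with an event at $t$. Let $n_{uv}(t)$ be its value at the history that is event-free through $t$.

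Start from $F_v(0)=1$ for all levels of both components. For each level $v$ of the component that governs variable $t$, set
$$F_v(t)=F_v(t-1)-\max_u\frac{e_{uv}(t)}{F_u(t-1)},\tag{2}$$
and keep $F_u(t)=F_u(t-1)$ for the other component. We take $0/0=0$ and $e/0=\infty$ for $e>0$.

**Proposition 2.** *Without time-varying covariates, a law is compatible if and only if $F_v(t)\ge0$ and $F_a(t)F_b(t)\ge n_{ab}(t)$ for all $v$, $(a,b)$ and $t$.*

One forward pass therefore replaces the inequalities (1).

**Theorem 2.** *Suppose there are no time-varying covariates, and let $\theta^*=1/(m_Y+m_D-1)$.*

*(i) If $\pi_z(h)\le\theta^*$ in every arm at the onset $h$, the observed law is compatible.*

*(ii) If $\theta>\theta^*$ and $K+1\ge m_Y+m_D-1$, there are kernels $q$ such that every law with these kernels and $\pi_z\ge\theta$ throughout refutes the conditions.*

See Appendix A.3 for the proofs. The reciprocal of the threshold is thus multiplicative in the numbers of levels when covariates are recorded, and additive when they are not.

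The examples for Theorems 1 and 2 use degenerate kernels. By the closedness in Proposition 1, nearby strictly positive kernels work as well.

### 4.3. Gradual departures

In practice an investigator may believe that the conditions nearly hold, so that any forbidden effect of a component is small relative to its permitted effects. We now show that such a departure requires much higher adherence.

Fix a non-terminal history $h$ and positive weights $w_z$ that sum to one. Let $\bar q$ be the $w$-average of the kernels $q_z(\cdot\mid h)$, and let $\bar q_v$ be their $w$-average over the arms with $z[h]=v$. Define
$$T_w(h)=\sum_zw_z\sum_x\frac{\{q_z(x\mid h)-\bar q(x)\}^2}{\bar q(x)},\qquad
V_w(h)=\sum_zw_z\sum_x\frac{\{q_z(x\mid h)-\bar q_{z[h]}(x)\}^2}{\bar q(x)},$$
with sums over the support of $\bar q$. The first is the total $\chi^2$ variation between arms. The second is the part that the governing component does not explain. We have $0\le V_w\le T_w$, and $V_w(h)=0$ exactly when $q$ is dismissible at $h$.

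**Definition 2** (Gradual departures with share $f$). A history $h$ is *$\varepsilon$-gradual* if $q_z(x\mid h)\le(1+\varepsilon)q_{z'}(x\mid h)$ for all $x,z,z'$. The class $\mathcal Q(f,\varepsilon)$ consists of the four-arm kernels $q$, for any $K$, with two properties.

(a) They are dismissible at every history that is not $\varepsilon$-gradual.

(b) For every $w$ and every event-free path through an interval $k\le K$,
$$\sum V_w(h)\le f\sum T_w(h).$$
The sums run over the $\varepsilon$-gradual histories among the four that precede $D_k,Y_k,L_{D,k},L_{Y,k}$ on that path.

Permitted effects may be of any size. Forbidden effects are small in each interval, as for a frequently measured biomarker, but they may accumulate without bound.

**Theorem 3.** *Let $0<f\le1$ and $0<\theta\le1$.*

*(i) If $\theta<4^{-\sqrt f}$, there is $\varepsilon>0$, depending only on $\theta$ and $f$, with the following property. Every law with $q\in\mathcal Q(f,\varepsilon)$ and $\pi_z(h)\le\theta$ in all arms at every onset $h$ is compatible.*

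*(ii) If $\theta>4^{-\sqrt f}$, then for every $\varepsilon>0$ there is $q\in\mathcal Q(f,\varepsilon)$ such that every law with these kernels and $\pi_z\ge\theta$ throughout refutes the conditions.*

See Appendix A.4 for a proof.

| Share $f$ | 0.01 | 0.04 | 0.10 | 0.25 | 1 |
|---|---|---|---|---|---|
| Threshold $4^{-\sqrt f}$ | 0.87 | 0.76 | 0.65 | 0.50 | 0.25 |

**Table 2.** Limiting adherence thresholds for gradual departures.

Long follow-up does not remove the threshold because the permitted effects accumulate too. They make the history informative about the arm, and a dismissible kernel may use that information.

To illustrate, suppose 3% of the remaining adherers lapse each month. Cumulative adherence then falls below 0.87 after five months and below $1/4$ after 46 months.

## 5. A comparison of the two treatment encodings

The strategy-centered encoding of [6] splits the treatment once, at baseline, and its conditions refer to the four-arm trial. The treatment-centered encoding splits it in every interval [6, Assumption 7]. Under faithfulness the two sets of conditions are equivalent [6, Cor. 3]. The corresponding experiments differ in what they can refute.

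Consider a trial that randomizes both components afresh in every interval. Its levels are schedules $a=(a_k)$ and $b=(b_k)$, and adherence means having followed the schedule so far. The treatment-centered conditions under perfect adherence imply Assumption 1 for these levels.

Take the following mechanism, with $\lambda,\sigma\in(0,1)$. There are no events and no $L_D$. Adherers lapse with probability $\lambda$ in each interval. Among adherers the $L_{Y,k}\in\{-1,1\}$ are independent, with mean $0$ for $k\le k_0$ and mean $(2b_k-1)\sigma$ for $k>k_0$. Thus $Z_D$ has a forbidden effect that begins late.

**Proposition 3.** *Suppose $(1-\lambda)^{k_0}\le1/4$ and $(1-\lambda)(1+\sigma)>1$. The law of the four-arm trial is compatible for every $K$. The law of the re-randomized trial refutes the conditions for all sufficiently large $K$.*

See Appendix A.5 for a proof.

## 6. Discussion

The dismissible component conditions for a sustained treatment are single-world statements, but a four-arm trial can test them on their own only while enough participants adhere. The limitation matters most for effects that emerge after prolonged use. Beyond the thresholds, an investigator must either assume something about the causes of non-adherence or change the design.

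Our results concern the observed law and do not give sample sizes. Adherence above a threshold makes some departure refutable, and Propositions 1 and 2 decide whether a particular one is. Theorem 3 is a limit as $\varepsilon\to0$ and does not cover forbidden effects that are large within one interval. We have given the exact region for unequal adherence only in the unrestricted setting of Theorem 1.

## Appendix A. Proofs of the results in the main text

We use two reductions throughout. First, to dominate $p$ it suffices to find sub-probability kernels, because adding the missing mass only increases $P$.

Second, until an onset is reached we can take $\kappa=q$, which gives $P=q\ge p$. No history extends two different onsets, so each onset $h_0$ can be treated separately. Write $q_z(h\mid h_0)$ and $P_z(h\mid h_0)$ for the products of kernels from $h_0$ to an extension $h$. Since $\pi_z$ is non-increasing, it suffices to arrange
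$$P_z(h\mid h_0)\ge\pi_z(h_0)\,q_z(h\mid h_0).\tag{3}$$

### A.1. Proofs of the results in Section 3

*Proof of Lemma 1.* By consistency, an adherent individual who records $h$ has a counterfactual record that begins with $h$. Hence domination is necessary.

Conversely, let $P$ dominate $p$. Draw one value from $\kappa_v(\cdot\mid h)$ for every $h$ and $v$, all independently. Collect the draws for the variables governed by $Z_Y$ in $U_Y$, and the others in $U_D$. Reading off these values in arm $z$ defines a counterfactual record $X^z$ with law $P_z$.

To generate lapses, consider an auxiliary process. While adherent, it lapses and moves as in the observed law of arm $z$. After lapsing, it moves from $h$ to $hx$ with probability proportional to $P_z(hx)-p_z(hx)\ge0$.

If this process reaches $h$ with probability $P_z(h)$, the lapsed mass leaving $h$ is $P_z(h)-\sum_xp_z(hx)$. This is exactly the normalizing constant, so the process reaches $hx$ with probability $P_z(hx)$. By induction its record has law $P_z$.

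Draw the time of the first lapse from its conditional law given the auxiliary record, evaluated at $X^z$. Let the observed variables agree with $X^z$ before that time, and draw all later variables from their observed conditional law. This model reproduces the observed law and satisfies Assumption 1. ∎

*Proof of Proposition 1.* The kernels range over a compact set, so the set of dominated arrays $p$ is closed. The right side of (1) is the maximum of $\sum\mu(z,h)\log P_z(h)$ over dismissible $P$, which proves necessity.

Let $\mathcal C$ be the set of real vectors, indexed by the pairs with $p_z(h)>0$, that lie below $\log P$ for some dismissible $P$. It is non-empty and closed. It is convex because $\log P_z(h)$ is concave in $\kappa$. If $\log p\notin\mathcal C$, a hyperplane strictly separates the two. Its normal $\mu$ is non-negative, because $\mathcal C$ is closed under lowering coordinates. This $\mu$ violates (1). ∎

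*Proof of Corollary 1.* Use the observed kernels for the covariates. For each event and level, use the largest observed hazard among the arms with that level. Every event factor of $P$ is then at least the corresponding factor of $q$. The no-event factors of $P$ in one interval have product at least $1-d^*-y^*$, which is at least the probability of not lapsing. Hence $P\ge p$. ∎

### A.2. Proof of Theorem 1

(i) Fix an onset $h_0$ and let $S=\sqrt{\pi(h_0)}$. Apply the Perron–Frobenius theorem to each irreducible block of $\begin{pmatrix}0&S\\S^\top&0\end{pmatrix}$. This gives positive vectors $u,v$ with $Sv\le u$ and $S^\top u\le v$, as in Schur's test. Put
$$\alpha_{ab}=S_{ab}v_b/u_a,\qquad\beta_{ab}=S_{ab}u_a/v_b.$$
Then $\sum_b\alpha_{ab}\le1$, $\sum_a\beta_{ab}\le1$ and $\alpha_{ab}\beta_{ab}=\pi_{ab}(h_0)$. Increase the entries until these sums equal one.

Write $q_{ab}(h\mid h_0)=A_{ab}(h)B_{ab}(h)$, where the two terms collect the factors governed by $Z_Y$ and by $Z_D$. Let each component guess the level of the other:
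$$A_a=\sum_b\alpha_{ab}A_{ab},\qquad B_b=\sum_a\beta_{ab}B_{ab}.$$
We have $A_a(h_0)=1$. If $Z_D$ governs the next variable then $A_a(hx)=A_a(h)$, and otherwise $\sum_xA_a(hx)=A_a(h)$. So $A_a$ is the product of the kernels $A_a(hx)/A_a(h)$, chosen arbitrarily when $A_a(h)=0$. This is Kuhn's construction [16].

The same holds for $B_b$. Finally, $A_aB_b\ge\alpha_{ab}\beta_{ab}A_{ab}B_{ab}$, which gives (3).

(ii) Let adherers in arm $(a,b)$ be event-free in the first interval and have $L_{D,1}=a$ and $L_{Y,1}=b$. Suppose a dismissible $P$ dominates $p$. Let $\beta_{ab}$ be the probability that $\kappa_b$ gives to $L_{D,1}=a$. Let $\alpha_{ab}$ be the probability that $\kappa_a$ gives to $L_{Y,1}=b$ after $L_{D,1}=a$.

Then $\theta_{ab}\le\alpha_{ab}\beta_{ab}$, $\sum_b\alpha_{ab}\le1$ and $\sum_a\beta_{ab}\le1$. For unit vectors $u,v$, the Cauchy–Schwarz inequality gives
$$\sum_{a,b}\sqrt{\theta_{ab}}\,|u_av_b|\le\Big(\sum_{a,b}\alpha_{ab}u_a^2\Big)^{1/2}\Big(\sum_{a,b}\beta_{ab}v_b^2\Big)^{1/2}\le1.$$
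This contradicts $\|\sqrt\theta\|>1$. For binary $b$, the same argument applies with $D_2=0,\ Y_2=b$ in place of $L_{Y,1}=b$. ∎

### A.3. Proofs of the results in Section 4.2

*Proof of Proposition 2.* A dismissible law corresponds to non-negative, non-increasing sequences $F'_v$, the products of the no-event probabilities of level $v$. In arm $uv$ the probability of no event through $t$ is $F'_u(t)F'_v(t)$. If $v$ governs variable $t$, the probability of an event at $t$ is
$$F'_u(t-1)\{F'_v(t-1)-F'_v(t)\}.\tag{4}$$
Domination forces $F'_v(t)\le F'_v(t-1)-\max_ue_{uv}(t)/F'_u(t-1)$. By induction $F'\le F$, so the stated inequalities are necessary. When they hold, $F'=F$ dominates $p$. ∎

*Proof of Theorem 2.* (i) By compactness it suffices to obtain $P_z(\cdot\mid h_0)\ge\theta q_z(\cdot\mid h_0)$ for each $0<\theta<\theta^*$.

Give every level the value $F_v=1$ and every arm the budget $r_{uv}=\theta$. A *move* takes an amount $s\le r_{uv}$ from the budget of an arm $uv$ and lowers one of its two values, say $F_v$, by $s/F_u$. We claim that all values stay positive under any finite sequence of moves.

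Carry out each move continuously in $s$, and put
$$S_Y=\sum_a\frac1{F_a},\qquad S_D=\sum_b\frac1{F_b},\qquad\Omega=\sum_{a,b}\frac{r_{ab}}{F_aF_b}.$$
Let $s_{u\to v}$ be the total that arm $uv$ has spent on lowering $F_v$. Values only decrease, so while they are positive,
$$1-F_v\le\sum_us_{u\to v}/F_u.$$
Divide by $F_v$, sum over all levels, and use $s_{a\to b}+s_{b\to a}=\theta-r_{ab}$. This gives
$$S_Y+S_D-(m_Y+m_D)\le\theta S_YS_D-\Omega,$$
or equivalently
$$(1-\theta S_Y)(1-\theta S_D)\ge1-\theta/\theta^*+\theta(\Omega-1).\tag{5}$$
Both factors on the left start positive, and the right side is positive whenever $\Omega\ge1$. By continuity the factors stay positive for as long as $\Omega\ge1$. During this time every value exceeds $\theta$.

Suppose now that $\Omega<1$ at some moment. A further move, or the remainder of the current one, has $\tau=s/(F_uF_v)\le\Omega$. It multiplies $F_v$ by $1-\tau>0$, and the new $\Omega$ is at most $(\Omega-\tau)/(1-\tau)<1$. The claim follows by induction. Since any remaining budget could be spent at once, the claim also shows that $F_aF_b>r_{ab}$ at all times.

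Now go through the variables after $h_0$ in order. At variable $t$, let each arm $z$ spend $\theta q_z(\text{event at }t\mid h_0)$ on its governing level. By (4), the resulting sequences give each event at least the required probability. The remaining budget is $\theta q_z(\text{no event through }t\mid h_0)$, so $F_aF_b>r_{ab}$ covers the event-free histories.

(ii) Label the levels from 1. Among adherers, let arm $(a,b)$ with $a<m_Y$ die in interval $a$. Let arm $(m_Y,b)$ have the event of interest in interval $m_Y-1+b$.

Suppose $F'$ dominates. By (4), each $F'_b$ falls by at least $\theta$ in each of the first $m_Y-1$ intervals. Apply (4) to the events in the arms $(m_Y,b)$ and sum over $b$. The decrements of $F'_{m_Y}$ total at most one, so $m_D\theta\le1-(m_Y-1)\theta$. This contradicts $\theta>\theta^*$. ∎

### A.4. Proof of Theorem 3

We track the sum over arms of the $\gamma$th powers of the ratios $\theta q_z/P_z$. Polynomial potentials of this kind are familiar from online learning [17]. Throughout, $c=\gamma/\{2(\gamma+1)\}$, and the constants in $O(\cdot)$ depend only on $\gamma$.

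**Lemma 2.** *Fix $\gamma>0$ and an $\varepsilon$-gradual history $h$, with $\varepsilon$ sufficiently small and any finite set of arms. For sub-probability kernels $\kappa_v$, define on the common support*
$$M(x)=\sum_zw_z\{q_z(x\mid h)/\kappa_{z[h]}(x)\}^\gamma.$$
*Then*
$$\min_\kappa\max_xM(x)=1+c\{\gamma^2V_w(h)-T_w(h)\}+O(\varepsilon T_w(h)).\tag{6}$$
*The upper bound is achieved by kernels with $q_z/\kappa_{z[h]}=1+O(\varepsilon)$.*

*Proof.* Write $T,V$ for $T_w(h),V_w(h)$. Put $g_z=q_z/\bar q-1$ and $\bar g_v=\bar q_v/\bar q-1$, which are at most $\varepsilon$ in absolute value. Let $\langle\cdot\rangle$ denote the $w$-average over arms, with $v=z[h]$, and let $E$ denote expectation over $x\sim\bar q$. Then
$$\langle g\rangle=\langle\bar g\rangle=0,\qquad Eg_z=E\bar g_v=0,\qquad\langle g\bar g\rangle=\langle\bar g^2\rangle\le\langle g^2\rangle.$$
Moreover $T=E\langle g^2\rangle$ and $T-V=E\langle\bar g^2\rangle$. Let $\rho=\gamma/(\gamma+1)$.

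*Upper bound.* A second-order expansion gives, for each $x$,
$$M_0:=\Big\langle\Big(\frac{1+g}{1+\rho\bar g}\Big)^{\gamma}\Big\rangle=1+c\{(\gamma^2-1)\langle g^2\rangle-\gamma^2\langle\bar g^2\rangle\}+O(\varepsilon\langle g^2\rangle).$$
Define
$$\kappa_v=\bar q\,(1+\rho\bar g_v)M_0^{1/\gamma}/N,\qquad N=\max_vE\big[(1+\rho\bar g_v)M_0^{1/\gamma}\big].$$
These are sub-probability kernels, $q_z/\kappa_{z[h]}=1+O(\varepsilon)$, and $M(x)=N^\gamma$ for every $x$. Since $E\bar g_v=0$ and $M_0-1=O(\langle g^2\rangle)$, we have $N=1+E(M_0-1)/\gamma+O(\varepsilon T)$. Hence $N^\gamma$ equals the right side of (6).

*Lower bound.* Let $w_v$ be the total weight of level $v$. Let $m_v$ and $t_v$ be the $w$-averages of $(1+g_z)^\gamma$ and $g_z^2$ over the arms with that level. For any sub-probability kernels, Hölder's inequality gives
$$\max_xM(x)\ge EM=\sum_vw_v\sum_x\frac{\bar q^{\,\gamma+1}m_v}{\kappa_v^\gamma}\ge\sum_vw_v\big(Em_v^{1/(\gamma+1)}\big)^{\gamma+1}.$$
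Expanding and using $\bar g_v^2\le t_v$,
$$m_v^{1/(\gamma+1)}=1+\rho\bar g_v+\frac{c}{\gamma+1}\{(\gamma^2-1)t_v-\gamma^2\bar g_v^2\}+O(\varepsilon t_v).$$
Take expectations, raise to the power $\gamma+1$ and average over $v$. The result is again the right side of (6). ∎

*Proof of Theorem 3(i).* Choose $\gamma>0$ with $\gamma^2f<1$ and $4\theta^\gamma<1$. Starting from an onset $h_0$, we construct kernels and positive numbers $s_z(h)$ such that
$$\theta q_z(h\mid h_0)=s_z(h)P_z(h\mid h_0),\qquad s_z(h_0)=\theta.$$
Let $\Phi=\sum_zs_z^\gamma$. By (3), it suffices to keep $\Phi\le1$.

At a history that is not gradual, take $\kappa=q$ and leave $s$ unchanged. At a gradual history, use the kernels of Lemma 2 with $w_z=s_z^\gamma/\Phi$, and multiply $s_z$ by $q_z/\kappa_{z[h]}$. Values outside the common support impose no constraint. This step multiplies $\Phi$ by $M(x)$ and changes each weight by a factor $1+O(\varepsilon)$.

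Both $T_w$ and $V_w$ are minima of weighted sums of squares, over a common centre and over level-specific centres respectively. Changing the weights and the denominators by factors $1+O(\varepsilon)$ therefore changes them by factors $1+O(\varepsilon)$. So within one interval we may evaluate them all at the weights $w$ from the start of that interval.

By Definition 2(b), a complete interval increases $\log\Phi$ by at most
$$\{c(\gamma^2f-1)+O(\varepsilon)\}\sum T_w(h),$$
which is non-positive for small $\varepsilon$. A path from $h_0$ contains at most two incomplete intervals. They contribute $O(\varepsilon^2)$, because $T_w\le\varepsilon^2$ at gradual histories. Thus $\Phi\le4\theta^\gamma e^{O(\varepsilon^2)}\le1$ for small $\varepsilon$, uniformly in $K$. ∎

*Proof of Theorem 3(ii).* Choose $0<f'<f$, $\gamma>0$ and $\eta>0$ such that
$$\gamma^2f'>1,\qquad4\theta^\gamma>(1+\eta)^2.$$
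Let $a,b\in\{0,1\}$ and $K=2n$. Adherers have no events, and their covariates are independent signs with the following means.

| | Mean of $L_{D,k}$ | Mean of $L_{Y,k}$ |
|---|---|---|
| First phase, $k\le n$ | $(2b-1)\delta\sqrt{1-f'}$ | $(2b-1)\delta\sqrt{f'}$ |
| Second phase, $k>n$ | $(2a-1)\delta\sqrt{f'}$ | $(2a-1)\delta\sqrt{1-f'}$ |

Call the covariates with the factor $\sqrt{f'}$ *forbidden* and the others *permitted*. If a sign has means $\pm\sigma$ in two groups of arms with total weights $w_0,w_1$, then
$$T_w=\frac{4w_0w_1\sigma^2}{1-(w_1-w_0)^2\sigma^2}.\tag{7}$$
At a permitted covariate $V_w=0$, so the share in each interval is at most $f'/(1-\delta^2)$. Hence $q\in\mathcal Q(f,\varepsilon)$ for small $\delta$.

Suppose a dismissible $P$ dominates $\theta q$. We may assume that $P$ has no events, since removing them only increases $P$ on the support of $q$.

*Step 1: two arms in one phase.* Consider two arms $i=0,1$ that differ in the level on which the phase depends. Suppose their sub-probability kernels agree at the forbidden covariates. Start from positive numbers $s_0,s_1$ and update them by the factors $q_i/\kappa$. We claim that, for small $\delta$ and then large $n$,
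$$s_0,s_1\le1\text{ on all paths through the phase}\quad\Longrightarrow\quad s_0^\gamma+s_1^\gamma\le1+\eta\text{ at its start}.\tag{8}$$

Suppose instead that $\Phi=s_0^\gamma+s_1^\gamma$ starts above $1+\eta$. At each covariate, follow a value that maximizes $\Phi$. Whenever $\Phi\ge1+\eta/2$, the bounds $s_i\le1$ imply that both weights $w_i=s_i^\gamma/\Phi$ are at least $\eta/4$.

Pair each forbidden covariate with the permitted one that follows it. At the forbidden covariate $V_w=T_w$. The common kernel cancels from $s_1/s_0$, so the weights change only by factors $1+O(\delta)$. At the permitted covariate $V_w=0$. By (6) and (7), the pair multiplies $\Phi$ by at least
$$1+4w_0w_1\delta^2\{c(\gamma^2f'-1)+O(\delta)\}\ge1+c'\delta^2,$$
where $c'>0$ depends only on $\gamma,f',\eta$.

An unpaired initial covariate costs a factor $1-O(\delta^2)$, which leaves $\Phi\ge1+\eta/2$. Thus $\Phi$ grows geometrically from pair to pair and exceeds 2 for large $n$. This contradicts $s_0,s_1\le1$ and proves (8).

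*Step 2: combining the phases.* Put $s_{ab}(h)=\theta q_{ab}(h)/P_{ab}(h)\le1$. Let $h$ be a history at the end of the first phase. Apply (8) in the second phase to the arms $(0,b)$ and $(1,b)$, which share their kernels for $L_D$. By the arithmetic–geometric mean inequality, $\tilde s_b=\sqrt{s_{0b}s_{1b}}$ satisfies
$$\tilde s_b(h)^\gamma\le(1+\eta)/2.\tag{9}$$

In the first phase $q_{ab}=q_b$ does not depend on $a$, so $\tilde s_b=\theta q_b/\sqrt{P_{0b}P_{1b}}$. The denominator is generated by the kernels $\kappa_b$ for $L_D$ and by $\sqrt{\kappa_0\kappa_1}$ for $L_Y$. The latter are sub-probability kernels that do not depend on $b$.

At every history some next value does not decrease $\tilde s_b$, because the numerator uses probability kernels. So (9) holds throughout the first phase. Now apply (8) in that phase to the numbers $\{2/(1+\eta)\}^{1/\gamma}\tilde s_b$. Since $\tilde s_b(\emptyset)=\theta$, we obtain $4\theta^\gamma\le(1+\eta)^2$, a contradiction. ∎

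### A.5. Proof of Proposition 3

In the four-arm trial every onset comes after interval $k_0$, when cumulative adherence is at most $1/4$. Theorem 1(i) applies.

In the re-randomized trial, let $K>k_0$, suppose a dismissible $P$ dominates $p$, and fix $a$. For each of the $2^K$ event-free histories $h$ ending with $L_{Y,K}$, choose a schedule $b$ with $2b_k-1=L_{Y,k}$ for $k\le K$. Then
$$A_a(h)\ge P_{ab}(h)\ge p_{ab}(h)=(1-\lambda)^K\,2^{-K}(1+\sigma)^{K-k_0}.$$
These histories differ only in variables governed by $Z_Y$, so the values $A_a(h)$ sum to at most one. Hence $(1-\lambda)^K(1+\sigma)^{K-k_0}\le1$, which fails for all large $K$. ∎
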